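# Computational Limits of Hyperparameter Selection for Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference in Latent Dirichlet Allocation (LDA) depends on a hyperparameter $h=(\alpha,\eta)$, whose empirical Bayes estimate is the maximizer of the marginal likelihood. We show that for every fixed number of topics $T\ge2$ this estimate is NP-hard to approximate: given any two prescribed values, it is NP-hard to decide which of them the estimate of $\alpha$ is close to. We then ask for which hyperparameters the model is intractable. Suppose that documents have at most $n$ words and that no word occurs more than $k$ times. If $(T\alpha+1)(T\eta+1)<(n-1)(k-1)$, then no polynomial-time algorithm approximates the marginal likelihood or samples the posterior, unless NP = RP. For two topics this threshold is sharp. Under the reverse strict inequality we give randomized polynomial-time algorithms for both tasks, and for maximizing the marginal likelihood.

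*Key words and phrases:* Approximate counting, empirical Bayes inference, Markov chain Monte Carlo, NP-hardness, phase transition, topic modelling.

# 1 Introduction

Latent Dirichlet Allocation (LDA, Blei et al. 2003) explains a collection of documents by a small number of topics, and what it finds depends strongly on the hyperparameter of its prior. This paper asks whether the empirical Bayes value of that hyperparameter can be computed in time polynomial in the size of the corpus.

A corpus $\boldsymbol w$ has $D$ documents and $N$ tokens, a token being one occurrence of a word. The vocabulary consists of the $V$ words that occur. The corpus is presented token by token, so running times are measured in terms of $N$. The number of topics $T\ge2$ is fixed. With symmetric priors and $h=(\alpha,\eta)$, the model is as follows.

1. The topics $\beta_1,\ldots,\beta_T$ are drawn independently from $\mathrm{Dir}_V(\eta,\ldots,\eta)$.
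2. The proportions $\theta_1,\ldots,\theta_D$ are drawn independently from $\mathrm{Dir}_T(\alpha,\ldots,\alpha)$.
3. Each token $e$ of document $d$ receives a label $z_e$ drawn from $\theta_d$.
4. The word of token $e$ is drawn from $\beta_{z_e}$.

Let $n_{dt}$ count the tokens of document $d$ with label $t$, let $m_{tv}$ count the tokens of word $v$ with label $t$, and put $n_d=\sum_tn_{dt}$ and $m_t=\sum_vm_{tv}$. With $(a)_j=\Gamma(a+j)/\Gamma(a)$, the marginal likelihood is

$$m(h)=\sum_{\boldsymbol z}\ \prod_{d=1}^D\frac{\prod_t(\alpha)_{n_{dt}}}{(T\alpha)_{n_d}}\ \prod_{t=1}^T\frac{\prod_v(\eta)_{m_{tv}}}{(V\eta)_{m_t}}.\tag{1.1}$$

The posterior distribution of $\boldsymbol z$ is proportional to the summand. The empirical Bayes estimate is the maximizer of $m$ over a hyperparameter space $\mathcal H$.

Methods for approximating this estimate include variational EM (Blei et al., 2003), Gibbs-EM (Wallach, 2006), and serial tempering (George and Doss, 2018). Xia and Doss (2020) put a prior on $h$, run a Markov chain on $(\boldsymbol z,h)$, and recover the maximizer from the output. They prove consistency and asymptotic normality for a fixed corpus as the length of the chain tends to infinity. Their evidence that the method scales with the corpus is experimental.

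Earlier results on the complexity of LDA are of three kinds. The first concerns a single document with known topics. Sontag and Roy (2011) proved hardness results for maximum a posteriori inference, and for sampling when $\alpha$ is extremely small. Maennel (2020) showed that exact evaluation of the likelihood is as hard as computing a permanent. These results need $T$ to grow. The second kind concerns point estimation of the topics: Arora et al. (2012) showed that maximum likelihood estimation of two topics is NP-hard when the Dirichlet parameter is given. The third concerns particular Markov chains. Jonasson (2017) found a corpus on which the collapsed Gibbs sampler is slow, and Jonasson (2026) relates its mixing time, for fixed $D$ and $V$, to the stationary points of a free energy. None of these determines the complexity of approximating (1.1) or its maximizer.

We obtain two answers. First, the empirical Bayes estimate is NP-hard to approximate, even with two topics and even when the marginal likelihood is sharply peaked in $\alpha$. Second, there is a computational phase transition in the hyperparameter. For $n,k\ge2$, let $\mathcal C(n,k)$ be the class of corpora in which each document has at most $n$ tokens and each word occurs at most $k$ times, and define

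$$\kappa(h)=\frac{(n-1)(k-1)}{(T\alpha+1)(T\eta+1)}.\tag{1.2}$$

When $\kappa(h)>1$, approximating $m(h)$ and sampling the posterior are both hard on $\mathcal C(n,k)$, for every $T\ge2$. When $\kappa(h)<1$ and $T=2$, both can be done in polynomial time. At the common default $\alpha=\eta=1/T$, hardness already holds for documents of four words, with no word used more than three times.

The closest precedent for such a threshold is the theorem of Carlson et al. (2022) on the Ising model at fixed magnetization, which builds on the phase gadgets of Sly (2010). Their theorem does not apply here, since in LDA the interaction involves all the tokens of a document or word at once, and the sizes of the topics are not fixed. We follow their strategy of reducing from a balanced partition problem, with a different gadget that works for every $T$. The observation that normalization of the topics favors balanced partitions is due to Arora et al. (2012). Our algorithm uses the even-subgraph method of Jerrum and Sinclair (1993) and the winding technique of McQuillan (2013). The new ingredient is that Beta priors satisfy the winding condition.

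Section 2 treats the empirical Bayes estimate, Section 3 develops the threshold, and Section 4 discusses the scope of the results. The proofs are in the Appendix. Throughout, $c$ and $C$ denote positive constants that depend only on the fixed parameters and may change from line to line.

# 2 Hardness of Computing the Empirical Bayes Choice of the Hyperparameter

Section 2.1 describes a partition problem in which the answer to an NP-complete question is stored in one pair of labels. Section 2.2 turns that problem into a corpus.

## 2.1 A Balanced Partition Problem

Let $q$ be a multiple of $T$. A labelling $s\in\{1,\ldots,T\}^q$ is *balanced* if it uses each label $q/T$ times. Given weights $\omega_{ij}$, it is *optimal* if it is balanced and maximizes

$$A(s)=\sum_{i<j}\omega_{ij}\,1\{s_i=s_j\}$$

among balanced labellings.

Let $G$ be a graph and $K$ a positive integer. Put $b=1$ if $G$ has an independent set of size $K$, and $b=0$ otherwise. Computing $b$ is NP-hard (Karp, 1972).

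**Fact 1** For any multiple $q$ of $T$ exceeding a fixed polynomial in the size of $G$, one can compute in time polynomial in $q$ integer weights $1\le\omega_{ij}\le q$ with the following property. Every optimal labelling has $s_1\ne s_2$, and it has $s_1\ne s_3$ if and only if $b=1$.

## 2.2 A Corpus Whose Empirical Bayes Estimate Reveals the Answer

Fix rational numbers $0<\alpha_0<\alpha_1$. Two tokens of one document share a label with prior probability $p(\alpha)=(\alpha+1)/(T\alpha+1)$, which is decreasing in $\alpha$. Write $p_0=p(\alpha_0)$ and $p_1=p(\alpha_1)$, and take $q$ divisible by their denominators. The vocabulary is $\{1,\ldots,q\}$, and the corpus has three types of documents.

- *Core documents.* For each $i$, one document consists of $q^{24}$ copies of word $i$.
- *Edge documents.* For each $i<j$, one document consists of $q^4\omega_{ij}$ copies of each of the words $i$ and $j$.
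- *Probe documents.* There are $q^3$ documents of length two. A fraction $p_1$ of them equal $(1,1)$, a fraction $1-p_0$ equal $(1,2)$, and the rest equal $(1,3)$.

The core documents force the topics to divide the vocabulary into $T$ equal parts. The edge documents force this division to be optimal. The fraction of probes lying within a single topic is then $p_b$, and the probes carry almost all the information about $\alpha$.

**Theorem 1** *Fix $T\ge2$, rational $0<\alpha_0<\alpha_1$, and $\eta_*,\epsilon>0$. For all large $q$, the corpus above satisfies*

$$\sup\{m(\alpha,\eta):|\alpha-\alpha_b|\ge\epsilon,\ \eta>0\}\ \le\ \exp(-N^{1/10})\,m(\alpha_b,\eta_*).$$

*Consequently, if $\mathcal H\subset(0,\infty)^2$ contains $(\alpha_0,\eta_*)$ and $(\alpha_1,\eta_*)$, it is NP-hard to find $h\in\mathcal H$ with $m(h)>\exp(-N^{1/10})\sup_{\mathcal H}m$.*

The theorem also limits the fully-Bayes approach. Differentiation of (1.1) gives

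$$|\partial\log m/\partial\log\alpha|\le N,\qquad|\partial\log m/\partial\log\eta|\le N.\tag{2.1}$$

Suppose that $h$ has a proper prior whose density is bounded below near the two points in the theorem. By (2.1), the posterior probability that $|\alpha-\alpha_b|\ge\epsilon$ is at most $CN^2\exp(-N^{1/10})$, so a single posterior draw reveals $b$. Unless NP = RP, no efficiently implementable Markov chain on $(\boldsymbol z,h)$ mixes in polynomial time on all corpora.

Allowing an asymmetric prior on the $\theta_d$'s does not remove the difficulty. Take every probe to be $(1,3)$. The same proof shows that a near-maximizer has $E\theta_t^2>0.9$ for some $t$ when $b=0$, and has $E\theta_t\theta_{t'}>0.2$ for some $t\ne t'$ when $b=1$. These two conditions exclude each other.

# 3 A Computational Threshold for the Marginal Likelihood and the Posterior

In Section 3.1 we separate (1.1) into a local part, which favors agreement of labels, and a global part, which favors topics of equal size. In Section 3.2 we show that their competition causes hardness when $\kappa>1$. In Section 3.3 we give the algorithm for $T=2$ and $\kappa<1$.

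## 3.1 A Representation of the Marginal Likelihood

Regard the corpus as a bipartite multigraph whose nodes are the documents and the words, and whose edges are the tokens. Each token has two *half-edges*, one at each end. For a node $u$ of degree $d_u$, let $a_u=\alpha$ if $u$ is a document and $a_u=\eta$ if it is a word. If $d_{ut}$ of its tokens have label $t$, put

$$f_u(\boldsymbol z)=T^{d_u}\frac{\prod_t(a_u)_{d_{ut}}}{(Ta_u)_{d_u}},\qquad Z=T^{-N}\sum_{\boldsymbol z}\prod_uf_u(\boldsymbol z),\qquad\mu(\boldsymbol z)=\frac{\prod_uf_u(\boldsymbol z)}{T^NZ}.$$

Thus $f_u$ is the density of a Pólya urn sequence with respect to uniform labels. Averaging it over the label of one token simply removes that token from $u$. Define the balancing factor

$$B(\boldsymbol z)=\prod_t\frac{\Gamma(V\eta+N/T)}{\Gamma(V\eta+m_t)}.$$

The posterior is proportional to $\mu B$, and (1.1) becomes

$$m(h)=\left\{T^{-N}\Big[\frac{\Gamma(V\eta)}{\Gamma(V\eta+N/T)}\Big]^T\prod_v(T\eta)_{d_v}\right\}Z\,E_\mu B.\tag{3.1}$$

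The factor in braces is explicit.

Let $\xi_1,\ldots,\xi_T\in\mathbb R^{T-1}$ be unit vectors with $\langle\xi_t,\xi_{t'}\rangle=-1/(T-1)$ for $t\ne t'$. Put $M=\sum_e\xi_{z_e}$, so that $|M|^2=\frac T{T-1}\sum_t(m_t-N/T)^2$. Taylor's theorem, the bounds $1/x\le(\log\Gamma)''(x)\le1/x+1/x^2$, and $V\le N$ give the following.

**Fact 2** We have $B\le\exp(-c|M|^2/N)$. If $|M|\le N/(2T)$, then also $B\ge\exp(-C|M|^2/N)$.

We use two expansions of $\mu$. Both come from the Chinese restaurant process (CRP), which also underlies the data augmentation chain of Xia and Doss (2020). The urn at $u$ can be generated by seating its tokens according to a CRP with parameter $Ta_u$, and then giving the tables independent uniform labels (Blackwell and MacQueen, 1973).

**Clusters.** Let $\pi_u$ be the seating at $u$, with $|\pi_u|$ tables. Then $\mu$ is the $\boldsymbol z$-marginal of the distribution proportional to

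$$\prod_u\mathrm{CRP}(\pi_u)\,T^{-|\pi_u|}\,1\{\boldsymbol z\text{ is constant on each table of }\pi_u\}.\tag{3.2}$$

Write $e\leftrightarrow f$ if tokens $e$ and $f$ are joined by a chain of shared tables, and call the equivalence classes *clusters*. Given the seatings, the clusters have independent uniform labels, as in Edwards and Sokal (1988). In particular $E_\mu\langle\xi_{z_e},\xi_{z_f}\rangle=P(e\leftrightarrow f)$.

**Flows.** Identify the labels with $\mathbb Z_T$ and put $\zeta=\exp(2\pi\mathrm i/T)$. Expand $f_u(\boldsymbol z)=\sum_\phi\hat f_u(\phi)\zeta^{\phi\cdot\boldsymbol z}$, where $\phi$ assigns an element of $\mathbb Z_T$ to each half-edge at $u$. The coefficient $\hat f_u(\phi)$ is the probability that $\phi$ sums to zero on every table. It is therefore nonnegative. It equals $1$ at $\phi=0$, and it equals

$$\rho_u=1/(Ta_u+1)$$

when the only nonzero entries of $\phi$ are a $1$ and a $-1$. For $\chi\in\mathbb Z_T^N$, let $W(\chi)$ be the sum of $\prod_u\hat f_u$ over the assignments in which the two half-edges of each token $e$ sum to $\chi_e$. By orthogonality of characters,

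$$0\le W(\chi)=Z\,E_\mu\zeta^{-\chi\cdot\boldsymbol z}\le W(0)=Z.\tag{3.3}$$

A walk that passes through one document and one word has up to $(n-1)(k-1)$ continuations, each of weight $1/[(T\alpha+1)(T\eta+1)]$. This is the source of (1.2).

## 3.2 Hardness Above the Threshold

The reduction has three stages. When $\kappa>1$, long walks have large total weight, and we deduce that a random corpus in $\mathcal C(n,k)$ has a cluster of linear size with probability bounded below. Next we join many copies of this corpus by weak links. The result is a *block* which behaves like a single variable with $T$ values, called its *phases*. Finally we join $q$ blocks according to the weights in Fact 1. The factor $B$ forces the phases to be balanced, and $\mu$ then forces them to be optimal.

**Theorem 2** *Fix $T,n,k\ge2$ and a rational $h$ with $\kappa(h)>1$. Unless NP = RP, no randomized polynomial-time algorithm does either of the following for all corpora in $\mathcal C(n,k)$.*

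1. *Estimate $m(h)$ within a factor $\exp(N^{1/50})$, with probability at least $3/4$.*
2. *Draw $\boldsymbol z$ from a distribution within total variation distance $1/4$ of the posterior.*

## 3.3 An Algorithm Below the Threshold for Two Topics

Now let $T=2$. A flow is then a set $F$ of half-edges, and its weight is $\mathrm{wt}(F)=\prod_u\gamma_u(|F_u|)$. Here $F_u$ is the part of $F$ at $u$, and $\gamma_u(j)$ is the $j$th moment of $2\theta-1$ for $\theta\sim\mathrm{Beta}(a_u,a_u)$. The odd moments vanish, and

$$\gamma_u(2j)=(1/2)_j\big/(a_u+1/2)_j.\tag{3.4}$$

Call a token *broken* if exactly one of its half-edges lies in $F$. Let $\Omega$ be the collection of flows of positive weight with at most two broken tokens, and let $\Omega_0$ be those with none. We run the lazy Metropolis chain on $\Omega$ whose target is proportional to $\mathrm{wt}$ and whose proposal flips a uniformly chosen pair of half-edges.

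This chain mixes rapidly for all $\alpha,\eta>0$ because of the next fact, which verifies the winding condition of McQuillan (2013); see also Huang et al. (2016).

**Fact 3** For each node $u$ there are numbers $c_p(i,j)\ge0$ such that, for any two sets $F_u,F_u'$ of half-edges at $u$,

$$\gamma_u(|F_u|)\,\gamma_u(|F_u'|)=\sum_{\mathcal M}c_p\big(i(\mathcal M),j(\mathcal M)\big).$$

Here $p=|F_u\cap F_u'|$, and the sum is over partitions $\mathcal M$ of $F_u\triangle F_u'$ into pairs. The number of pairs with one element in each set is $j(\mathcal M)$, and $i(\mathcal M)$ is the number of other pairs.

The passage from flows to labels in Algorithm 1 follows an idea of Grimmett and Janson (2009).

**Algorithm 1:** Sampling $\boldsymbol z$ when $T=2$

1. Run the Metropolis chain from the empty flow for polynomially many steps, obtaining $F$. Start again if $F\notin\Omega_0$.
2. At each node, draw a CRP seating conditioned on every table containing an even number of half-edges of $F$.
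3. Label the clusters by independent fair coins, obtaining $\boldsymbol z$.
4. Accept $\boldsymbol z$ with probability $B(\boldsymbol z)$, and otherwise start again.

**Theorem 3** *Let $T=2$, fix $n$ and $k$, and let $\mathcal H\subset(0,\infty)^2$ be a compact rectangle with rational corners on which $\kappa<1$. For corpora in $\mathcal C(n,k)$ and rational $h\in\mathcal H$, each of the following can be done in randomized time polynomial in the input size and $1/\epsilon$.*

1. *Estimate $m(h)$ within a factor $1+\epsilon$, with probability at least $3/4$.*
2. *Draw $\boldsymbol z$ from a distribution within total variation distance $\epsilon$ of the posterior.*
3. *Find $h'\in\mathcal H$ with $m(h')\ge(1-\epsilon)\max_{\mathcal H}m$, with probability at least $3/4$.*

# 4 Discussion

Our results are consistent with those of Xia and Doss (2020), which hold the corpus fixed. They show that, unless NP = RP, no method of computing the empirical Bayes estimate has a running time guarantee that is polynomial for all corpora. Any proof of scalability must therefore use assumptions on the data. Theorem 2 shows that for the methods built on posterior sampling, a small number of topics and short documents do not by themselves make the sampling tractable.

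For two topics, the proofs also identify the cause of the difficulty. Steps 1–3 of Algorithm 1 and the estimation of $Z$ work for every $h$. Thus the hardness arises from $B$, that is, from the requirement that each topic sum to one.

The hardness results are worst-case results, and the corpora we construct are not typical draws from the model. The threshold is shown to be sharp for evaluation and sampling. For maximization, Theorem 1 uses long documents, and we do not claim hardness on $\mathcal C(n,k)$ for every $\mathcal H$ that meets the region $\kappa>1$. The boundary case $\kappa=1$ remains open, as does the exact threshold for $T\ge3$.

# Appendix: Proofs

## A.1 Proof of Fact 1

We may assume that $K$ is at most the number of vertices. Add to $G$ a vertex $*$ adjacent to all the others. Give $*$ the value $\lambda_*=2K-1$ and every other vertex the value $\lambda_i=2$. For a binary vector $x$, let

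$$\Phi(x)=\sum_i\lambda_ix_i-4K\sum_{\text{edges }ij}x_ix_j.$$

If the support of $x$ contains an edge, removing one endpoint increases $\Phi$. So the maximizers are the independent sets of greatest value. They all omit $*$ if $b=1$, and the only one is $\{*\}$ if $b=0$.

Add further vertices $o_1,\ldots,o_T$. Call a labelling admissible if these have distinct labels and no other vertex shares a label with any of $o_3,\ldots,o_T$. For admissible $s$, put $x_i=1\{s_i=s_{o_1}\}$. Then $2x_ix_j=x_i+x_j+1\{s_i=s_j\}-1$. Hence, up to a constant, $\Phi$ is an integer combination of the indicators $1\{s_i=s_j\}$. Subtract a polynomially large multiple of the indicator of each forbidden equality, so that all maximizers become admissible.

Pad to $q$ vertices with dummy vertices whose coefficients are zero. For large $q$, every labelling of the other vertices extends to a balanced one. All balanced labellings have the same number of agreeing pairs, so we may add a constant to all coefficients to place them in $[1,q]$. Finally, number $o_1,o_2,*$ as $1,2,3$. ∎

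## A.2 Proof of Theorem 1

Let $\mathrm{cut}(s)=\sum_{i<j}\omega_{ij}-A(s)$, and let $\mathrm{cut}_*$ be its value at an optimal labelling. Define

$$g(p)=p_b\log\frac pT+(1-p_b)\log\frac{1-p}{T(T-1)},\qquad L_*=N\log\frac Tq-q^4\,\mathrm{cut}_*\log4.$$

Note that $E\theta_t^2=p(\alpha)/T$ and that $E\theta_t\theta_{t'}=(1-p(\alpha))/[T(T-1)]$ for $t\ne t'$.

*Lower bound.* Consider a Dirichlet vector of dimension $r\le N$ with fixed parameters, and any probability vector $\pi$. The Dirichlet vector dominates $(1-1/N)\pi$ coordinatewise with probability at least $N^{-Cr}$. Indeed, this event contains a copy of the simplex scaled by $1/(2N)$ on which all coordinates are at least $1/(2Nr)$.

Fix an optimal $s$. Apply this bound to each $\beta_t$, with $\pi$ uniform on $\{i:s_i=t\}$. Apply it also to $\theta_d$ for each core and edge document, with $\pi$ the label frequencies that $s$ gives that document. Integrating over the $\theta_d$'s of the probes, we get

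$$\log m(\alpha_b,\eta_*)\ge L_*+q^3g(p_b)-Cq^2\log q.\tag{A.1}$$

*Upper bound.* Since $m(\alpha,\eta)\le\sup_{\boldsymbol\beta}P(\boldsymbol w\mid\boldsymbol\beta,\alpha)$, we may fix $\boldsymbol\beta$. Let $s_i$ maximize $\beta_{ti}$ over $t$, and put $y_i=(q/T)\beta_{s_ii}$. Then $\sum y_i\le q$, so $\sum\log y_i\le0$. The core documents have probability at most $\prod_i(Ty_i/q)^{q^{24}}$. The other documents contain at most $2q^7$ tokens.

Let $\delta=q^{-15}$. If $\sum\log y_i<-\delta$, the log likelihood is at most $N\log(T/q)-q^9+2q^7\log q$. This is below the right side of (A.1) by at least $q^9/2$.

Otherwise $\sum(y_i-1-\log y_i)\le\delta$ and $q-\sum y_i\le\delta$. The first inequality gives $|y_i-1|\le\delta':=2\sqrt\delta$. The second shows that the entries $\beta_{ti}$ with $t\ne s_i$ sum to at most $\delta T/q$. Since each topic sums to one, no label is used more than $q/[T(1-\delta')]$ times, so $s$ is balanced. Moreover, given $\theta$, word $i$ has probability at most $(T/q)(\theta_{s_i}+\delta')$.

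For $t\ne t'$ we have $(\theta_t+\delta')(\theta_{t'}+\delta')\le(1+2\delta')^2/4$. Since $q^7\delta'\to0$, the log likelihood is at most

$$N\log\frac Tq-q^4\,\mathrm{cut}(s)\log4+\sum_{\text{probes }(i,j)}\log\big(E\theta_{s_i}\theta_{s_j}+3\delta'\big)+C.$$

If $s$ is not optimal, this is below the right side of (A.1) by at least $cq^4$. If $s$ is optimal, Fact 1 shows that the sum over probes is $q^3g(p(\alpha))$, except that $3\delta'$ is added inside both logarithms of $g$. The function $g$ is strictly concave with its maximum at $p_b$. So for large $q$ the sum is at most $q^3(g(p_b)-c)$, uniformly over $|\alpha-\alpha_b|\ge\epsilon$.

In every case the gap is at least $cq^3$. This exceeds $N^{1/10}$ for large $q$, because $N\le2q^{25}$. Taking $\epsilon<(\alpha_1-\alpha_0)/2$ gives the hardness statement. ∎

## A.3 Construction of the Blocks

In this subsection and the next, $\kappa>1$.

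**Lemma 1** *Given a multiple $g$ of $nk$, one can construct in randomized polynomial time a corpus $\mathcal G\in\mathcal C(n,k)$ with between $g$ and $3g$ tokens, and a set of tokens called ports, each the only occurrence of its word. With probability tending to one as $g\to\infty$,*

$$\sum_{e,f\text{ ports}}P(e\leftrightarrow f)\ge cg^2.\tag{A.2}$$

*Proof.* Form $\mathcal G_0$ by matching, uniformly at random, the half-edges of $g/n$ documents of degree $n$ with those of $g/k$ words of degree $k$.

*Step 1: $Z$ is exponentially large.* Put $\Delta=(n-1)(k-1)$, and let $\ell$ be a constant to be chosen. A walk starts at a token, enters its document, leaves by another token, enters that token's word, and so on, until it has left $2\ell$ nodes. There are $g\Delta^\ell$ walks. Call a walk simple if its nodes are distinct. Each walk fails to be simple with probability $O(1/g)$, so with probability tending to one at least half of them are simple.

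A given token occupies a given position in exactly $\Delta^\ell$ walks. Hence a simple walk shares a node with at most $4\ell^2\max(n,k)\Delta^\ell$ walks. Let $j=\lfloor g/(16\ell^2\max(n,k))\rfloor$. Choosing walks one at a time shows that there are at least $(g\Delta^\ell/4)^j/j!$ sets of $j$ node-disjoint simple walks.

Each such set defines a flow, with $1$ on entering half-edges and $-1$ on leaving half-edges. The weight of this flow is $(\kappa/\Delta)^{\ell j}$. Its vector $\chi$ is determined by the set of first tokens and the set of last tokens, and given these two sets the flow determines the walks. There are at most $(\mathrm eg/j)^{2j}$ choices for the two sets. By (3.3),

$$Z\ge\frac{(g\kappa^\ell/4)^j}{j!\,(\mathrm eg/j)^{2j}}\ge\Big(\frac{\kappa^\ell j}{4\mathrm e^2g}\Big)^j.$$

Since $j/g$ is of order $\ell^{-2}$ and $\kappa>1$, a large $\ell$ gives $Z\ge\exp(c_1g)$ for some $c_1>0$.

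*Step 2: nearly balanced labellings are rare.* Fix labels with counts $(m_t)$ on the document half-edges. The matching arranges these labels uniformly on the word half-edges. So the expectation of $\prod_{\text{words }v}f_v$ is at most

$$T^g\Big/\binom g{m_1,\ldots,m_T}\le(g+1)^T\exp(T|M|^2/g).$$

Here we used the entropy bound for multinomial coefficients, and bounded the Kullback–Leibler divergence by the chi-square divergence. The document factors have average one, so

$$E\big[Z\mu(|M|\le\delta g)\big]\le(g+1)^T\exp(T\delta^2g).$$

Choose $\delta$ with $T\delta^2=c_1/4$. By Markov's inequality and Step 1, with probability tending to one,

$$\mu(|M|\le\delta g)\le\exp(-c_1g/2).\tag{A.3}$$

*Step 3: adding ports.* Call two tokens adjacent if they share a node, and let $L$ be a large constant. Within the components having at least $L$ tokens, choose a maximal set $S$ of tokens at mutual distance greater than $L$. The balls of radius $\lfloor L/2\rfloor$ around them are disjoint, so $|S|\le2g/L$.

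For each token in $S$, replace its word $v$ by a new word, and add a document consisting of $v$ and a second new word. The tokens of the new words are the ports. This defines $\mathcal G$.

Averaging over the labels of the added tokens leaves $\mathcal G_0$ with the tokens of $S$ detached from their words. Each detachment changes the weight of a labelling by a factor bounded above and below. So if $L$ is large, (A.3) implies that in $\mathcal G$ the sum of $\xi_{z_e}$ over the original tokens has norm at least $\delta g$ with probability at least $1/2$. Therefore

$$\sum_{e,f\text{ original}}P(e\leftrightarrow f)\ge\delta^2g^2/2.$$

The small components contribute at most $Lg$ to this sum. Every other original token is within distance $L+1$ of a port.

Suppose that $e$ and $e'$ share a node $u$. Given all the other seatings, the seating of $u$ at a single table has probability at least $c$. If $e\leftrightarrow f$ for some seating at $u$, then $e'\leftrightarrow f$ for that one. Thus $P(e'\leftrightarrow f)\ge cP(e\leftrightarrow f)$. We may therefore move both $e$ and $f$ to nearby ports at the cost of a constant factor. Each port is near a bounded number of tokens, and (A.2) follows. ∎

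Fix a corpus $\mathcal G$ satisfying (A.2). A *block* consists of $Q$ disjoint copies of $\mathcal G$. Let $X$ and $Y$ be the averages of $\xi_{z_e}$ over the ports of the block and over all its tokens, respectively. Let $\mu_\tau$ be the law of $Q$ independent copies, reweighted by $\exp\{Q|X|^2/(4\tau)\}$.

**Lemma 2** *For small $\epsilon>0$, one can draw $\tau$ from an explicit grid in an interval $[c,C]$ so that the following holds with probability at least $0.99$. There are $x_*,y_*\in[c,1]$ such that, outside an event of $\mu_\tau$-probability $CQ^T\exp(-c\epsilon^2Q)$, some $t$ satisfies*

$$|X-x_*\xi_t|+|Y-y_*\xi_t|\le C\epsilon.\tag{A.4}$$

When (A.4) holds we say that the block is *in phase $t$*.

*Proof.* In one copy of $\mathcal G$, let $x_\sigma$ be the fraction of the ports that lie in cluster $\sigma$. By (A.2), the ports form a fraction at least $c$ of the tokens, and $E\max x_\sigma\ge E\sum x_\sigma^2\ge c$. So some $x_\sigma$ is at least $c$ with probability at least $c$. The log moment generating function of the average over the ports of this copy is

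$$\Lambda(\lambda)=\log E\prod_\sigma\psi(x_\sigma\lambda),\qquad\text{where }\ \psi(\lambda)=\frac1T\sum_t\exp\langle\lambda,\xi_t\rangle\ge1.$$

By a Gaussian integral, $\mu_\tau$ is a mixture. The variable $\lambda\in\mathbb R^{T-1}$ has density proportional to $\exp\{Q[\Lambda(\lambda)-\tau|\lambda|^2]\}$, and given $\lambda$ the copies are independent and exponentially tilted by $\lambda$. We locate the direction of $\lambda$ and then its length.

*Direction.* For a unit vector $w$, the numbers $b_t=\langle w,\xi_t\rangle$ satisfy $\sum b_t=0$ and $\sum b_t^2=T/(T-1)$. So the sum of any quadratic polynomial over the $b_t$'s does not depend on $w$. Take the quadratic that agrees with $b\mapsto\exp(rb)$ at $1$, and to first order at $-1/(T-1)$. The remainder formula for Hermite interpolation gives

$$\psi(r\xi_1)-\psi(rw)\ge\frac{r^3\mathrm e^{-r}}{6T}\sum_t(1-b_t)\Big(b_t+\frac1{T-1}\Big)^2\ge cr^3\mathrm e^{-r}\min_t|w-\xi_t|^2.$$

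The last step keeps only the largest $b_t$, which is nonnegative. Hence $\Lambda(rw)\le\Lambda(r\xi_1)$ for all $r\ge0$. Applying the quantitative bound to the cluster with the largest $x_\sigma$, we also get

$$\Lambda(rw)\le\Lambda(r\xi_1)-c\min_t|w-\xi_t|^2\tag{A.5}$$

for $r$ in any fixed compact subinterval of $(0,\infty)$.

*Length.* The same cluster shows that $\Lambda(\xi_1)\ge c_0$ for a constant $c_0>0$. Also $\Lambda(r\xi_1)\le r$. Divide $[c_0/4,c_0/2]$ into $\lceil C_0/\epsilon\rceil$ intervals of equal length $\delta$, with increasing endpoints $\tau_j$. Let $r_j$ maximize $\Phi_j(r)=\Lambda(r\xi_1)-\tau_jr^2$ over $r\ge0$. Since $\Phi_j(1)\ge c_0/2$, we have $r_j\in[c_0/2,4/c_0]$.

The sequence $r_j$ is nonincreasing and bounded. So if $C_0$ is large, at least $99\%$ of the interior indices satisfy $r_{j-1}^2-r_{j+1}^2\le\epsilon$. Draw an interior $j$ uniformly, put $\tau=\tau_j$, and suppose that $j$ is such an index. If $r^2\ge r_j^2+2\epsilon$, then

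$$\Phi_j(r)=\Phi_{j-1}(r)-\delta r^2\le\Phi_j(r_{j-1})-\delta(r^2-r_{j-1}^2)\le\Phi_j(r_j)-\delta\epsilon.$$

Comparison with $\Phi_{j+1}$ gives the same bound if $r^2\le r_j^2-2\epsilon$.

*Concentration.* Since $\delta\ge c\epsilon$, these bounds and (A.5) show that $\Lambda(\lambda)-\tau|\lambda|^2$ is at least $c\epsilon^2$ below its maximum, unless $\lambda$ is within $C\epsilon$ of some $r_j\xi_t$. This function is Lipschitz on bounded sets, and it is at most $-|\lambda|$ for $|\lambda|\ge8/c_0$. Hence the exceptional values of $\lambda$ have probability at most $CQ^T\exp(-c\epsilon^2Q)$.

Given $\lambda$, Hoeffding's inequality puts $X$ and $Y$ within $\epsilon$ of their conditional means, outside an event of probability $C\exp(-c\epsilon^2Q)$. These means are Lipschitz in $\lambda$. At $\lambda=r_j\xi_t$, given the seatings, the mean of $\xi_{z_e}$ on each cluster is a nonnegative multiple of $\xi_t$. The two means are therefore of the form $x_*\xi_t$ and $y_*\xi_t$, and $y_*\ge cx_*$ because the ports form a fraction at least $c$ of the tokens. Finally, $\Phi_j'(r_j)=0$ gives $x_*=2\tau r_j\ge c$. ∎

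## A.4 Proof of Theorem 2

Take the weights of Fact 1. Let $\epsilon=q^{-4}$, $Q=q^{15}$ and $g=nkq^{70}$. Draw $\mathcal G$ and $\tau$, suppose that the conclusions of Lemmas 1 and 2 hold, and form $q$ blocks with averages $(X_i,Y_i)$.

*Links.* A node $u$ of degree two, with tokens $e$ and $f$, has factor $1+(T-1)\rho_u\langle\xi_{z_e},\xi_{z_f}\rangle$. To link two ports $e$ and $f$, join their words by a path of $r$ new documents and $r-1$ new words, all of degree two. Averaging over the new labels multiplies the weight by

$$1+J\langle\xi_{z_e},\xi_{z_f}\rangle,\qquad J=(T-1)(T\alpha+1)^{-r}(T\eta+1)^{-r-1}.$$

Choose $r=O(\log q)$ so that $cq^{-17}\le J\le q^{-17}$.

Put $a_{ii}=Q/(4\tau)$, and $a_{ij}=q^3\omega_{ij}$ for $i<j$. For each $i\le j$, insert $\lfloor a_{ij}/J\rfloor$ links whose ends are independent uniform ports of blocks $i$ and $j$. There are $O(q^{33})$ links. With probability $1-o(1)$ no port is chosen twice, and the resulting corpus then lies in $\mathcal C(n,k)$. The links contain fewer than $\sqrt g$ tokens, and $N$ is of order $qQg$, which is of order $q^{86}$.

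For a fixed labelling of the blocks, the link factors are independent. The expectation of their product is

$$(1+o(1))\exp\Big\{\sum_{i\le j}a_{ij}\langle X_i,X_j\rangle\Big\},$$

uniformly in the labelling. For two labellings, the expected product of the two factors of a link is $1+O(J^2)$ times the product of their expectations. The number of links times $J^2$ is $O(1/q)$. Hence the total weight of any fixed set $\mathcal A$ of labellings of the blocks has variance $o(1)$ times its squared mean. By Chebyshev's inequality, with probability $1-o(1)$,

$$Z\mu(\mathcal A)=(1+o(1))\,Z_0\,E\Big[1_{\mathcal A}\exp\Big\{q^3\sum_{i<j}\omega_{ij}\langle X_i,X_j\rangle\Big\}\Big].\tag{A.6}$$

On the right the blocks are independent with law $\mu_\tau$, and $Z_0$ depends only on $\mathcal G$, $\tau$ and $q$. We apply (A.6) to five events below.

The exponent in (A.6) is always $O(q^6)$. If the blocks are in phases $s_1,\ldots,s_q$, it equals $q^3x_*^2\mathcal E(s)+O(q^2)$, where

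$$\mathcal E(s)=\frac{TA(s)-\sum_{i<j}\omega_{ij}}{T-1}.$$

Let $\mathcal E_*$ be the value of $\mathcal E$ at an optimal labelling.

*Lower bound.* Some vector of label counts for a block occurs, together with phase $1$, with probability at least $N^{-C}$. Its cyclic shifts occur with the other phases with the same probability. Fix an optimal $s$, and require each block $i$ to be in phase $s_i$ with the corresponding counts. This event has probability at least $N^{-Cq}$. Since $s$ is balanced, the blocks together contribute zero to $M$. So $|M|\le\sqrt g$, and $B\ge c$ by Fact 2. Therefore

$$Z\,E_\mu B\ge Z_0\exp(q^3x_*^2\mathcal E_*-Cq^2).\tag{A.7}$$

*Upper bound.* We split $Z\,E_\mu B/Z_0$ into four parts.

- Phases that form an optimal labelling contribute at most $\exp(q^3x_*^2\mathcal E_*+Cq^2)$.
- Phases that form any other balanced labelling contribute at most $\exp(q^3x_*^2(\mathcal E_*-1)+Cq^2)$.
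- Labellings in which some block is in no phase contribute at most $\exp(Cq^6-cq^7)$, by Lemma 2.
- If the phases are unbalanced, then $|\sum\xi_{s_i}|\ge1$. So $|M|\ge Qg(y_*-Cq\epsilon)-\sqrt g\ge cQg$, and by Fact 2 the contribution is at most $\exp(Cq^6-cQg/q)$.

Comparison with (A.7) shows that, with posterior probability $1-o(1)$, the phases form an optimal labelling. It also shows that

$$\log(Z\,E_\mu B)=\log Z_0+q^3x_*^2\mathcal E_*+O(q^2).\tag{A.8}$$

*Conclusion.* Given a sampler as in Part 2, declare $b=0$ if $\langle X_1,X_3\rangle>0$, and $b=1$ otherwise. By Fact 1, this is correct with probability greater than $2/3$ for large $q$.

Given an estimator as in Part 1, repeat the construction with the same $\mathcal G$ and $\tau$, but with $\omega_{13}$ increased by one. The maximum of $A$ rises by one if $b=0$, and is unchanged if $b=1$. So $\mathcal E_*$ changes by $1$ or by $-1/(T-1)$, respectively. Since $N^{1/50}=O(q^2)$, equations (3.1) and (A.8) let us read the sign of this change from estimates of the two marginal likelihoods. Their failure probabilities can be made small by taking medians.

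In either case NP $\subset$ BPP, which implies NP = RP. ∎

## A.5 Proofs of Fact 3 and Theorem 3

*Proof of Fact 3.* Put $a=a_u+1/2$. By (3.4),

$$\varphi(x):=\sum_j\gamma_u(j)\frac{x^j}{j!}=\sum_j\frac{(x^2/4)^j}{j!\,(a)_j}.$$

With $U=(x^2+y^2)/2$ and $R=xy$, a classical product formula for Bessel functions reads

$$\varphi(x)\varphi(y)=\sum_{i,j\ge0}\frac{(U/2)^i(R/4)^{2j}}{i!\,j!\,(a)_j\,(a)_{i+2j}}.$$

To verify it, compare coefficients of $(x^2/4)^r(y^2/4)^s$. What is needed is the Chu–Vandermonde identity

$$\sum_j\binom rj\binom sj\frac{j!}{(a)_j}=\frac{(a)_{r+s}}{(a)_r(a)_s}.$$

For any power series $H(U,R)$,

$$\partial_x\partial_yH=R(H_{UU}+H_{RR})+2UH_{UR}+H_R,$$

so $\partial_x\partial_y$ preserves nonnegativity of the coefficients. It follows that

$$(\partial_x\partial_y)^p[\varphi(x)\varphi(y)]=\sum_{i,j}c_p(i,j)\frac{U^iR^j}{i!\,j!},\qquad c_p(i,j)\ge0.$$

Differentiate once in $x$ for each element of $F_u\setminus F_u'$ and once in $y$ for each element of $F_u'\setminus F_u$, and evaluate at zero. The left side becomes $\gamma_u(|F_u|)\gamma_u(|F_u'|)$. Since $U$ and $R$ are quadratic forms, the chain rule turns the right side into a sum over pairings of the derivatives. A pair in the same variable acts on $U$, and a mixed pair acts on $R$. This is the stated identity. ∎

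*Proof of Theorem 3.* All constants below are uniform on $\mathcal H$.

*Step 1: the Metropolis chain mixes rapidly.* Let $\Pi$ be its stationary distribution. By (3.3), the flows with any given set of broken tokens have total weight at most $Z$. The number of broken tokens is even, so $\Pi(\Omega_0)\ge N^{-2}$.

Take $F\in\Omega$ and $F'\in\Omega_0$. Multiplying Fact 3 over the nodes gives

$$\mathrm{wt}(F)\,\mathrm{wt}(F')=\sum_{\mathcal M}\Psi(F,F',\mathcal M),$$

where $\mathcal M$ pairs the elements of $F\triangle F'$ at each node. The terms $\Psi$ are nonnegative, and they are unchanged if a pair of $\mathcal M$ is flipped in both $F$ and $F'$.

Join the half-edges paired by $\mathcal M$, and join the two halves of a token when both lie in $F\triangle F'$. This divides $F\triangle F'$ into cycles and at most one path, whose ends are the broken tokens of $F$. Flip the pairs in order along the path, and then around each cycle. All choices of order are made by a fixed rule depending only on $\mathcal M$. This is a route from $F$ to $F'$ within $\Omega$, of at most $N$ steps. Give it the fraction $\Psi(F,F',\mathcal M)/[\mathrm{wt}(F)\mathrm{wt}(F')]$ of the mass $\Pi(F)\mathrm{wt}(F')/Z$.

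Suppose that the route uses a transition $H\to H'$, and put $\bar H=F\triangle F'\triangle H$. Then $\bar H$ has at most four broken tokens, and $\Psi(F,F',\mathcal M)=\Psi(H,\bar H,\mathcal M)$. Moreover $(H,H',\bar H,\mathcal M)$ determines $(F,F')$. The total mass through the transition is therefore at most

$$\Pi(H)\sum_{\bar H}\mathrm{wt}(\bar H)/Z\le N^4\,\Pi(H).$$

The same argument bounds it by $N^4\Pi(H')$.

For any function $f$ on $\Omega$, the variance of $f$ under $\Pi$ is at most $\sum_{F,F'}\Pi(F)[\mathrm{wt}(F')/Z](f(F)-f(F'))^2$. Applying the Cauchy–Schwarz inequality along the routes shows that the spectral gap is at least $cN^{-7}$. Since $\Pi(\emptyset)\ge N^{-2}2^{-N}$, we can sample from $\Omega_0$ in proportion to $\mathrm{wt}$, to any inverse polynomial accuracy, in polynomial time.

*Step 2: sampling $\mu$ and estimating $Z$.* If $F$ is sampled exactly, the joint law of $F$ and the seatings in Algorithm 1 is proportional to $\prod_u\mathrm{CRP}(\pi_u)$, restricted to the event that $F$ is even on every table. For given seatings, the allowed flows are the even subgraphs of the graph whose vertices are the tables and whose edges are the tokens. Their number is $2^{N-\#\text{tables}+\#\text{clusters}}$. So the seatings have the same marginal law as in (3.2), and Step 3 of the algorithm produces $\boldsymbol z\sim\mu$.

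Let $Z_{-e}$ be the value of $Z$ after token $e$ is deleted. Then $Z_{-e}/Z$ is the probability that $e$ is absent from a random flow in $\Omega_0$. It is at least $1/4$, because adding a token at most doubles each of its two node factors. Deleting the tokens one at a time and estimating the $N$ ratios by sampling gives $Z$ to relative error $\epsilon$ in polynomial time.

*Step 3: $E_\mu B$ is bounded below.* Here $\xi_{z_e}=\pm1$. By (3.3), for $e\ne f$, the quantity $Z\,E_\mu(\xi_{z_e}\xi_{z_f})$ is the total weight of the flows whose broken tokens are exactly $e$ and $f$.

Given such a flow $F$ of positive weight, start at the half-edge of $e$ that lies in $F$. Choose uniformly another half-edge of $F$ at the same node, and delete both. Cross the chosen token and repeat, stopping on reaching $f$. This produces a non-backtracking walk $\mathcal W$ and leaves a flow $F'\in\Omega_0$. For even $j$, (3.4) gives

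$$\frac{\gamma_u(j+2)}{j+1}=\frac{\gamma_u(j)}{2a_u+j+1}\le\rho_u\gamma_u(j).$$

Hence $\mathrm{wt}(F)P(\mathcal W\mid F)\le\mathrm{wt}(F')\prod\rho_u$, where the product is over the visits of $\mathcal W$ to nodes. The pair $(\mathcal W,F')$ determines $F$. So $E_\mu(\xi_{z_e}\xi_{z_f})$ is at most the sum of $\prod\rho_u$ over the non-backtracking walks from $e$ to $f$, a bound of the type introduced by Fisher (1967). Summing over $e$ and $f$,

$$E_\mu M^2\le N\Big[1+\frac1{1-\kappa}\Big(\frac{n-1}{2\alpha+1}+\frac{k-1}{2\eta+1}+2\kappa\Big)\Big]\le CN.$$

This is the only place where $\kappa<1$ is used. Markov's inequality and Fact 2 now give $E_\mu B\ge c$.

*Step 4: conclusion.* Algorithm 1 is a rejection sampler for the posterior, and its last step accepts with probability at least $c$. This proves Part 2. Since $0\le B\le1$, averaging $B$ over $O(\epsilon^{-2})$ draws estimates $E_\mu B$ to relative error $\epsilon$. Together with Step 2 and (3.1), this proves Part 1.

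For Part 3, cover $\mathcal H$ by a rational grid of mesh at most $\epsilon/(8N)$ in $(\log\alpha,\log\eta)$. Estimate $m$ at each grid point to relative error $\epsilon/4$, taking medians so that all the estimates succeed with probability at least $3/4$. By (2.1), the point with the largest estimate has the required property. ∎
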